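\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mHSIC}{m\mathrm{HSIC}}
\newcommand{\mdHSIC}{md\mathrm{HSIC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Null Calibration of the Martingale Kernel Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

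\begin{document}
\maketitle

\begin{abstract}
The martingale HSIC test of Laumann, Liu and Barahona is calibrated by a
normal quantile. Its null limit is known without a rate, for a fixed law
and fixed bounded kernels, and for $d\ge3$ variables only after a sample
split. We prove a one-term Edgeworth expansion for this statistic, with a
non-asymptotic remainder whose constant is absolute. It holds for every
$d\ge2$, with or without the split, and the laws and kernels may change
with the sample size $n$. For a fixed law, the Kolmogorov distance to the
normal is asymptotic to $\kappa/\sqrt{2\pi\log n}$, where $\kappa>0$ is an
explicit spectral ratio. For Gaussian kernels and two $p$-dimensional
vectors with i.i.d.\ coordinates, the standard normal limit holds if and
only if $p=o(n\sqrt{\log n})$. A change of centring and an estimated shift
remove the restriction on $p$ and reduce the error to
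$O(\log\log n/\log n)$, still at quadratic cost. We also show that $d$ may
grow as long as the sum of the $d$ kernel entropies stays below
$(2-\eps)\log n$, and that the constant $2$ is optimal. For a fixed law, the
normal limit needs only a first moment of the kernel diagonal and remains
valid with median-heuristic bandwidths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Hilbert--Schmidt Independence Criterion (HSIC) \citep{gretton2008}
measures the dependence of $X$ and $Y$ by the squared norm of a
cross-covariance operator between two reproducing kernel Hilbert spaces
(RKHSs). Its usual estimator averages the products
$(HK_XH)_{ij}(HK_YH)_{ij}$, where $K_X,K_Y$ are the $n\times n$ Gram matrices
and $H=I_n-n^{-1}\one\one^\top$. The null law of this average depends on the
unknown marginals, so critical values are usually found by permutation.

\citet{laumann2026}, building on the two-sample test of
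\citet{chatterjee2025}, weight the same products by rows and studentise:
\begin{equation}
\eta_n=\frac{\sum_{i=2}^n\hat\xi_i}{(\sum_{i=2}^n\hat\xi_i^2)^{1/2}},
\qquad
\hat\xi_i=\frac1i\sum_{j<i}(HK_XH)_{ij}(HK_YH)_{ij}.
\label{eq:mhsic}
\end{equation}
Their main theorem states that this statistic, $\mHSIC$, converges to
$\mathcal N(0,1)$ under a fixed product law with fixed bounded kernels. A
companion theorem gives the same limit for $\mdHSIC$, a version for a fixed
number $d$ of variables that spends half of the sample on centring.
Neither theorem says how accurate the limit is or when it fails. Both
questions matter in practice. At nominal level $0.05$, the authors report
null rejection rates as low as $0.015$ in ambient dimension $p=1$, and a rate
of $0.36$ at $p=n=500$. They suggest the empirical rule $p\lesssim n^{0.875}$.

This paper answers both questions. The results are as follows.
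\begin{enumerate}
\item \textbf{A uniform Edgeworth expansion} (Theorem~\ref{thm:main}). It
contains both theorems above and shows that the split is unnecessary. For
a fixed law it reads
\begin{equation}
\PP(\eta_n\le x)=\Phi(x)+\frac{\kappa\,\varphi(x)}{\sqrt{\log n}}
+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\quad\text{uniformly in }x,
\label{eq:fixed}
\end{equation}
where $\Phi,\varphi$ are the standard normal distribution function and
density, and $\kappa\in(0,1]$ is explicit.
\item \textbf{The exact range of ambient dimensions}
(Corollary~\ref{cor:dim}). For Gaussian kernels and i.i.d.\ coordinates,
\eqref{eq:mhsic} is asymptotically standard normal if and only if
$p=o(n\sqrt{\log n})$. A corrected statistic is calibrated in every
dimension and has no $(\log n)^{-1/2}$ error term
(Corollary~\ref{cor:corrected}).
\item \textbf{Weaker assumptions} (Theorem~\ref{thm:weak}). Boundedness can
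be replaced by $\E k(X,X)<\infty$, and the bandwidths may be estimated from
the whole sample.
\item \textbf{A growing number of variables} (Theorem~\ref{thm:entropy}).
The normal limit persists for $d$ of order $\log n$, under an entropy
condition with an optimal constant.
\end{enumerate}

The main difficulty is that the numerator of \eqref{eq:mhsic} has variance of
order only $\log n$. The denominator therefore has relative fluctuations of
order $(\log n)^{-1/2}$, and they are correlated with the numerator. Moreover,
the first rows are far from Gaussian and are too large to discard. We
condition on an initial block of observations, and merge the numerator and
the linearised denominator into one quadratic form in the remaining ones.
That form can be compared with a Gaussian form whose eigenvalues are small
whatever the kernel. Empirical centring is treated separately, by exact
covariance formulas.

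\section{Related Work}
\label{sec:related}

The closest results concern martingales with a known degenerate kernel.
\citet[Theorem~4]{chatterjee2025} prove a normal limit for the martingale
MMD along triangular arrays with kernel kurtosis $o(\log^2n)$, and leave
data-dependent bandwidths open in their Remark~6. They use the
Berry--Esseen bound of \citet{fan2018}, which under fourth moments gives
the rate $(\log n)^{-1/5}$ for a fixed kernel. \citet{li2026} prove a strong
Gaussian approximation on the time scale $\log n$ for a fixed kernel with
four moments. Their HSIC example uses population centring. These results
give neither the exact rate nor a second-order term.
\citet{mykland1993,mykland1995} develops one-term expansions for general
martingales in a topology of smooth test functions. We need a bound on
distribution functions that is uniform over kernels, for a statistic that
is not exactly a martingale. The cross-statistics of \citet{shekhar2023} and
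\citet{liu2025} obtain normal limits by a different construction based on
sample splitting, and we do not study them here.

Several of our tools are borrowed. The high-dimensional bias of double
centring was identified for distance correlation by \citet{szekely2013},
and U-centring is due to \citet{szekely2014}. Lindeberg replacement for
multilinear forms follows \citet{rotar1979} and \citet{mossel2010}. The
permutation moment identities of Appendix~\ref{app:weak} are classical
\citep{mantel1967}. The entropy threshold is an analogue of the boundary of
the central limit theorem for sums of independent random exponentials
\citep{benarous2005}.

\section{Background}
\label{sec:background}

Let $Z_i=(X_i^1,\dots,X_i^d)$, $1\le i\le n$, be i.i.d., with $n\ge6$ and
$d\ge2$. Write $\F_i=\sigma(Z_1,\dots,Z_i)$ and $L=\log n$. Unless stated
otherwise, we work under the null hypothesis that $X^1,\dots,X^d$ are
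mutually independent, and $c,C$ denote positive absolute constants. The
following assumption is in force throughout.

\begin{assumption}[Finite trace]
\label{ass}
For $l=1,\dots,d$, the kernel $k_l$ is measurable and positive
semi-definite, with separable RKHS and feature map $\phi_l$. Moreover,
$\E k_l(X^l,X^l)<\infty$ and $\phi_l(X^l)$ is not almost surely constant.
\end{assumption}

Put $\bar\phi_l=\phi_l-\E\phi_l(X^l)$ and
$\bar k_l(x,x')=\langle\bar\phi_l(x),\bar\phi_l(x')\rangle$. Let $\Sigma_l$ be
the covariance operator of $\phi_l(X^l)$, and let
$\sigma_l^2=\E\bar k_l(X_1^l,X_2^l)^2=\tr\Sigma_l^2$. The effective rank, the
diagonal moment and the kurtosis of the $l$-th kernel are
\[
r_l=\frac{(\tr\Sigma_l)^2}{\sigma_l^2},\qquad
q_l=\frac{\E\bar k_l(X^l,X^l)^2}{\sigma_l^2},\qquad
\beta_l=\frac{\E\bar k_l(X_1^l,X_2^l)^4}{\sigma_l^4}.
\]
They satisfy $1\le r_l\le q_l$ and, by Cauchy--Schwarz,
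$1\le\beta_l\le q_l^2$. All three are finite for a bounded kernel.

The statistics below do not change when a kernel is rescaled, so we
normalise $\sigma_l=1$. The vectors $W_i=\bigotimes_l\bar\phi_l(X_i^l)$ are
centred, with covariance $\Sigma=\bigotimes_l\Sigma_l$. The kernel
$h_{ij}=h(Z_i,Z_j)=\langle W_i,W_j\rangle$ is degenerate, meaning that
$\E h(z,Z_1)=0$, and
\begin{equation}
\E h_{12}^2=\tr\Sigma^2=1,\qquad
\beta:=\E h_{12}^4=\prod_l\beta_l,\qquad
\kappa:=\tr\Sigma^3=\prod_l\frac{\tr\Sigma_l^3}{(\tr\Sigma_l^2)^{3/2}}\in(0,1].
\label{eq:params}
\end{equation}
For a symmetric array $D$ let $\xi_i(D)=i^{-1}\sum_{j<i}D_{ij}$. We write
\[
\xi_i=\xi_i(h),\qquad M=\sum_i\xi_i,\qquad Q=\sum_i\xi_i^2 .
\]
The $\xi_i$ are martingale differences, so
$\E M^2=\E Q=\sum_i(i-1)/i^2\le L$.

\section{The martingale HSIC to second order}
\label{sec:main}

\subsection{Definition of the statistics}

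Let $K_l$ be the Gram matrix of the $l$-th variable. We consider three
centred versions $A^l$ of it.
\begin{itemize}
\item \emph{Full centring:} $A^l=HK_lH$.
\item \emph{Split centring:}
$A^l_{ij}=\langle\phi_l(X_i^l)-\hat\phi_l,\phi_l(X_j^l)-\hat\phi_l\rangle$, where
$\hat\phi_l$ is the average of $\phi_l$ over an independent sample of size
$n_0\in\{n-1,n\}$.
\item \emph{U-centring:} $A^l_{ii}=0$ and, for $i\ne j$,
\[
A^l_{ij}=(K_l)_{ij}-\frac{s_i+s_j}{n-2}+\frac{\sum_as_a}{(n-1)(n-2)},
\qquad s_i=\sum_{a\ne i}(K_l)_{ia}.
\]
This is the orthogonal projection of the off-diagonal entries onto the
symmetric arrays with zero row sums \citep{szekely2014}. It annihilates
arrays of the form $\alpha_i+\alpha_j$.
\end{itemize}
In each case set
\[
\hat h_{ij}=\prod_{l=1}^dA^l_{ij},\qquad
\hat M=\sum_i\xi_i(\hat h),\qquad \hat Q=\sum_i\xi_i(\hat h)^2,\qquad
\eta_n=\hat M/\hat Q^{1/2},
\]
with $0/0=0$. Full centring with $d=2$ gives $\mHSIC$. Split centring gives
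$\mdHSIC$ on a sample of total size $n+n_0$.

Two numbers describe the effect of centring: the standardised bias
$b=n\E\hat h_{12}/\sqrt L$, and a remainder $\varrho$. For U-centring,
$b=0$ and we set $\varrho=0$. In the other two cases the next proof shows that
\begin{equation}
b=\frac{(-1)^d\sqrt{r_1\cdots r_d}}{n^{d-1}\sqrt L}\ \ \text{(full)},\qquad
b=\frac{n\sqrt{r_1\cdots r_d}}{n_0^{d}\sqrt L}\ \ \text{(split)},
\label{eq:b}
\end{equation}
and we set
\[
\varrho=\sum_l\frac{q_l}{n^2}+n\prod_l\frac{4q_l}{n^2}.
\]

\begin{lemma}[Empirical centring is a deterministic shift]
\label{lem:centre}
For full and split centring, suppose that the $q_l$ are finite and that
either $d=2$ or $\sum_l(q_l/n^2+1/n)\le c$. Then, for all three centrings,
\[
\E\bigl(\hat M-M-b\sqrt L\bigr)^2+\E\bigl(\hat Q^{1/2}-Q^{1/2}\bigr)^2
\le CL\,(\varrho+d/n).
\]
\end{lemma}

\begin{proof}
Let $e,e'$ denote unordered pairs of distinct indices, with overlap
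$o=|e\cap e'|$. If the law of an array $D$ is invariant under relabelling of
the indices, then $c_o=\E D_eD_{e'}$ depends only on $o$, and
\begin{equation}
\E\Bigl(\sum_i\xi_i(D)\Bigr)^2+\E\sum_i\xi_i(D)^2\le 2Lc_2+6n|c_1|+n^2|c_0|.
\label{eq:exch}
\end{equation}
Indeed, the pair $e$ has weight $1/\max e$. These weights sum to at most $n$
and their squares to at most $L$. The pairs containing $i$ have total
weight at most $1+\log(n/i)$, and $\sum_i(1+\log(n/i))^2\le5n$.

Let $\mu=\E\hat h_{12}$ and take $D=\hat h-h-\mu$. Each $A^l$ is unchanged
when $k_l$ is replaced by $\bar k_l$. The entries
$\bar k_{ij}=\bar k_l(X_i^l,X_j^l)$, $i\le j$, are pairwise uncorrelated. Those
off the diagonal have mean $0$ and variance $1$. Those on it have mean
$\sqrt{r_l}$ and variance $q_l-r_l$. Define
\[
a_l=\E A_e^l,\qquad u_o=\E[A_e^l\bar k_{e'}],\qquad v_{o,l}=\Cov(A_e^l,A^l_{e'}).
\]
With $\iota=\one\{o=2\}$ and $t_l=q_l-r_l-2$, their values are
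\[
\begin{array}{@{}llll@{}}
\toprule
&a_l&u_o&v_{o,l}\\ \midrule
\text{full}&-\sqrt{r_l}/n&\iota-o/n+2/n^2&u_o+t_l(on-3)/n^3\\[2pt]
\text{split}&\sqrt{r_l}/n_0&\iota&\iota+o/n_0+2/n_0^2+t_l/n_0^3\\[2pt]
\text{U}&0&\iota-\frac{o}{n-2}+\frac{2}{(n-1)(n-2)}&u_o\\ \bottomrule
\end{array}
\]
For the first row, expand $A_{ij}=\sum_{a,a'}H_{ia}H_{ja'}\bar k_{aa'}$ and use
$H^2=H$. For $e=\{i,j\}$ and $e'=\{i',j'\}$ this gives
$u_o=H_{ii'}H_{jj'}+H_{ij'}H_{ji'}$ and
$v_{o,l}=u_o+t_l\sum_aH_{ia}H_{ja}H_{i'a}H_{j'a}$. For the second row, use
$A_{ij}=\bar k_{ij}-n_0^{-1}\sum_a(\bar k_{ia}+\bar k_{ja})
+n_0^{-2}\sum_{a,a'}\bar k_{aa'}$, with $a,a'$ in the auxiliary sample. The
third row lists the entries of the projection matrix. Independence of the
variables now gives
\[
c_o=\prod_l(a_l^2+v_{o,l})-\prod_la_l^2-2u_o^d+\iota .
\]

For U-centring, $c_o=\iota-u_o^d$. Hence
\begin{equation}
c_2\le 2d/(n-1),\qquad |c_1|\le Cn^{-2},\qquad |c_0|\le Cn^{-4}.
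\label{eq:U}
\end{equation}
For the other centrings put $\epsilon_l=2q_l/n^2$, so that $a_l^2\le\epsilon_l$.
For an absolute constant $C_0\ge1$, the table gives
\[
a_l^2+v_{2,l}\le1+\epsilon_l+\frac{C_0}n,\qquad
a_l^2+|v_{1,l}|\le\epsilon_l+\frac{C_0}n,\qquad
|v_{0,l}|\le\frac{2\epsilon_l}n+\frac{C_0}{n^2}.
\]
Let $\Lambda=\sum_l(\epsilon_l+C_0/n)$ and $\Pi=\prod_l\epsilon_l$. For small $c$,
either $d=2$ or $\Lambda\le1$. In both cases $d\le n$ and
$\sum_l\prod_{l'\ne l}(\epsilon_{l'}+C_0/n)\le\Lambda^{d-1}\le\Lambda$.
Expanding the products yields
\[
c_2\le C(\Lambda+\Pi),\qquad |c_1|\le\Pi+\frac{C\Lambda}n,\qquad
|c_0|\le\bigl\{(1+2/n)^d-1\bigr\}\Pi+\frac{C\Lambda}{n^2}.
\]
Here $\Lambda\le C(\varrho+d/n)$, $(1+2/n)^d-1\le Cd/n$ and $dn\Pi\le\varrho$.

Thus the right side of \eqref{eq:exch} is at most $CL(\varrho+d/n)$ for every
centring. The constant array $\mu$ satisfies
$(\sum_i\xi_i(\mu)-n\mu)^2+\sum_i\xi_i(\mu)^2\le Cn\mu^2\le C\varrho$. Finally,
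$(\hat Q^{1/2}-Q^{1/2})^2\le\sum_i\xi_i(\hat h-h)^2$ by the triangle inequality.
\end{proof}

\subsection{Null distribution}

Define
\[
G_b(x)=\Phi(x-b)+\frac{\kappa}{\sqrt L}\bigl\{1+b(x-b)\bigr\}\varphi(x-b).
\]

\begin{theorem}[Edgeworth expansion of the null distribution]
\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge6$, all $d\ge2$,
all product laws and kernels with $\beta,\varrho<\infty$, and each of the
three centrings,
\[
\sup_{x\in\R}\bigl|\PP(\eta_n\le x)-G_b(x)\bigr|
\le C(1+b^2)\Bigl\{\frac{\log(\beta\log n)}{\log n}
+\Bigl(\varrho+\frac dn\Bigr)^{1/3}\Bigr\}.
\]
\end{theorem}

\begin{proof}[Proof outline]
\emph{(i) Linearisation.} Lemma~\ref{lem:centre} reduces the problem to the
event $\{M+b\sqrt L\le x\sqrt Q\}$. Given the first $\lceil(\beta L)^8\rceil$
observations, this is nearly the event that a quadratic form in the
remaining $W_i$ is at most $x-b$.
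\emph{(ii) Gaussian replacement.} Those $W_i$ can be made Gaussian at a cost
of $O(1/L)$.
\emph{(iii) Expansion.} The resulting form has eigenvalues of modulus at most
$4/\sqrt L$. To leading order, its variance is $1-2x\kappa/\sqrt L$ and its
third cumulant is $6\kappa/\sqrt L$. Fourier inversion then gives $G_b(x)$.
Appendix~\ref{app:main} contains the complete proof.
\end{proof}

Suppose that $d$, the law and the kernels are fixed, with all $q_l$ finite.
Then $b=O(1/n)$ and $\varrho=O(n^{-2})$, and the theorem gives the exact rate
of convergence.

\begin{corollary}[Exact rate]
\label{cor:rate}
In this setting \eqref{eq:fixed} holds for all three centrings. In particular,
\[
\sqrt{\log n}\,\sup_x|\PP(\eta_n\le x)-\Phi(x)|\longrightarrow
\frac{\kappa}{\sqrt{2\pi}}>0,
\]
and the test that rejects above $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ has size
$\alpha-(1+o(1))\kappa\varphi(z_{1-\alpha})/\sqrt{\log n}$.
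\end{corollary}

When the law changes with $n$, the bias $b$ decides whether the test is
calibrated.

\begin{corollary}[Exact range of effective ranks]
\label{cor:dim}
Use full or split centring. Let $d$ be fixed, and let the laws and kernels
vary with $n$ so that $\beta_l$ and $q_l/r_l$ stay bounded. Suppose that
either $\max_lr_l=o(n^2)$, or $d=2$ and $r_1\asymp r_2$. If
$b\to b_\infty\in\R$, then $\eta_n\xrightarrow{d}\mathcal N(b_\infty,1)$. If
$b\to\pm\infty$, then $\eta_n\to\pm\infty$ in probability. Hence
\[
\eta_n\xrightarrow{d}\mathcal N(0,1)\quad\Longleftrightarrow\quad
r_1\cdots r_d=o(n^{2d-2}\log n).
\]
\end{corollary}

\begin{proof}
The product term in $\varrho$ is $O(b^2L/n)$. The sum is $o(1)$ under the
first hypothesis and $O(|b|\sqrt L/n)$ under the second. So
$\varrho=o(1+b^2)$. For bounded $b$, apply Theorem~\ref{thm:main}. For
$|b|\to\infty$, Lemma~\ref{lem:centre} and $\E M^2=\E Q\le L$ give
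$\hat M/\sqrt L=b(1+o_P(1))$ and $(\hat Q/L)^{1/2}=o_P(|b|)$. The equivalence
follows from \eqref{eq:b} by passing to subsequences.
\end{proof}

For a fixed law we can weaken the moment conditions and allow estimated
kernels.

\begin{theorem}[First moments and data-dependent kernels]
\label{thm:weak}
Fix $d$, a product law and kernels satisfying Assumption~\ref{ass}. Compute
$\eta_n$, with full centring or U-centring, from symmetric kernels $\hat k_l$
that depend on the data only through the $d$ unordered marginal samples.
Put $\omega_n=\max_{l,i,j}|(\hat k_l-k_l)(X_i^l,X_j^l)|$.
\begin{enumerate}
\item[(a)] If $\omega_n\to0$ in probability, and in particular if
$\hat k_l=k_l$, then $\eta_n\xrightarrow{d}\mathcal N(0,1)$.
\item[(b)] If the $k_l$ are bounded and $\PP(\omega_n>L^{-2})=O(1/L)$, then
\eqref{eq:fixed} holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:weak}.

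\begin{remark}[Median heuristic]
Let $k_l(x,x')=\exp(-\|x-x'\|^a/s_l^a)$ with $a\in\{1,2\}$, where $s_l>0$ is
the median of $\|X_1^l-X_2^l\|$. Let $\hat k_l$ use the sample median
$\hat s_l$ of the pairwise distances. Differentiating in $\log s_l$ gives
$\omega_n\le\max_l|\log(\hat s_l/s_l)|$. Suppose that the distribution function
of $\|X_1^l-X_2^l\|$ has a positive derivative at $s_l$. At any given point,
the empirical distribution function of the pairwise distances is off by
more than $t$ with probability at most $2e^{-2\lfloor n/2\rfloor t^2}$
\citep{hoeffding1963}. Taking $t$ of order $L^{-2}$ shows that part~(b) applies.
\end{remark}

\subsection{Algorithm and complexity}

U-centring removes $b$ and $\varrho$. The remaining term of the expansion is a
shift by $\kappa/\sqrt L$, and $\kappa=\E h_{12}h_{23}h_{31}$ can be estimated
from disjoint triples. This leads to Algorithm~\ref{alg}. It costs $O(dn^2)$
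operations, of which the shift takes $O(n)$.

\begin{algorithm}[ht]
\caption{Martingale independence test with second-order correction}
\label{alg}
\begin{algorithmic}[1]
\STATE U-centre the $d$ Gram matrices, and compute $\hat h$ and $\eta_n$.
\STATE Over $i=3,6,\dots,3\lfloor n/3\rfloor$, compute the average $\hat t_2$ of
$\hat h_{i,i-1}^2$ and the average $\hat t_3$ of
$\hat h_{i,i-1}\hat h_{i-1,i-2}\hat h_{i-2,i}$.
\STATE Let $\hat\kappa$ be $\hat t_3/\hat t_2^{3/2}$ clipped to $[0,1]$, and set
$\tilde\eta_n=\eta_n+\hat\kappa/\sqrt{\log n}$.
\STATE Reject if $\tilde\eta_n>z_{1-\alpha}$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Dimension-free calibration]
\label{cor:corrected}
For all $n\ge6$, $d\ge2$, and all product laws and kernels,
\[
\sup_x|\PP(\tilde\eta_n\le x)-\Phi(x)|\le C\,\frac{d+\log\beta+\log\log n}{\log n}.
\]
\end{corollary}

\begin{proof}
We may assume $d+\log(\beta L)\le cL$. Each row of the projection matrix has
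absolute sum $4(n-3)/(n-1)\le4$. Hence $\|A^l_{12}\|_4\le4\beta_l^{1/4}$ and
$\|\hat h_{12}\|_4\le4^d\beta^{1/4}$. By \eqref{eq:U},
$\|\hat h_{12}-h_{12}\|_2^2\le2d/(n-1)$. Two applications of Cauchy--Schwarz
give $\E h_{12}^2h_{23}^2h_{31}^2\le\beta^{3/2}$. Replace $\hat h$ by $h$ in
$\hat t_2,\hat t_3$ using H\"older's inequality, and then use independence of
the triples. For small $c$ this gives
\[
\E|\hat t_2-1|+\E|\hat t_3-\kappa|\le C\,16^d\beta\sqrt{d/n}\le Cn^{-1/4}.
\]
So $|\hat\kappa-\kappa|\le C/L$ outside an event of probability $C/L$. The claim
follows from Theorem~\ref{thm:main}, because $G_0$ is Lipschitz,
$G_0(x-\kappa/\sqrt L)=\Phi(x)+O(1/L)$ uniformly, and $(d/n)^{1/3}\le Cd/L$.
\end{proof}

For $d=2$ and bounded kernels, the test remains consistent against each
fixed alternative with positive HSIC, that is, with $\E W_1\ne0$. Indeed,
the law of large numbers in Hilbert space gives
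$\max_{i\ne j}|\hat h_{ij}-h_{ij}|\to0$ and $M/n\to\|\E W_1\|^2$ almost surely,
while $\hat Q=O(n)$.

\section{The martingale $d$-variable HSIC with growing $d$}
\label{sec:growing}

If the $q_l$ are uniformly bounded, then $\log\beta=O(d)$, and
Theorem~\ref{thm:main} gives the normal limit for $d=o(\log n)$. At
$d\asymp\log n$, Lemma~\ref{lem:centre} shows that centring is still
negligible, with or without a split. What limits $d$ is the heavy tail of a
product of $d$ kernels. It is measured by the entropies
\[
\mathcal I_l=\E[f_l\log f_l],\qquad f_l=\bar k_l(X_1^l,X_2^l)^2/\sigma_l^2,
\]
which satisfy $0\le\mathcal I_l\le\log\beta_l$ by Jensen's inequality.

\begin{theorem}[Entropy threshold]
\label{thm:entropy}
Let $d=O(\log n)$, and let the laws and kernels vary with $n$ so that
$\max_lq_l$ stays bounded. (For U-centring it suffices that $\max_l\beta_l$
stays bounded.) If
\[
\limsup_{n\to\infty}\frac{\mathcal I_1+\dots+\mathcal I_d}{\log n}<2,
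\]
then $\eta_n\xrightarrow{d}\mathcal N(0,1)$ for all three centrings. The
constant $2$ is optimal: there is a fixed marginal law with a fixed bounded
kernel for which the conclusion fails, for all three centrings, along a
sequence with $\sum_l\mathcal I_l=2\log n$.
\end{theorem}

\begin{proof}[Proof outline]
Suppose that $\sum_l\mathcal I_l\sim2\vartheta\log n$. The second moment of $h$
then comes from values $|h|=n^{\vartheta+o(1)}$. Rows $i\ll n^\vartheta$ rarely
contain such values and are negligible. Rows $i\gg n^\vartheta$ obey a
martingale central limit theorem after truncation. A fraction $\vartheta$ of
the variance is lost from both $M$ and $Q$, and the loss cancels in the
ratio. The complete proof and the example are in Appendix~\ref{app:entropy}.
\end{proof}

\section{Gaussian kernels and the reported experiments}
\label{sec:gauss}

Let $X\in\R^p$ have i.i.d.\ coordinates from a fixed law with mean $0$,
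variance $1$ and a finite sixteenth moment. Take
$k(x,x')=\exp\{-\gamma\|x-x'\|^2/(2p)\}$ with $\gamma>0$ fixed, which is the
scale selected by the median heuristic. The variable
$t=\|X_1-X_2\|^2/(2p)-1$ satisfies $t\ge-1$ and $\|t\|_8=O(p^{-1/2})$, and
$k(X_1,X_2)=e^{-\gamma}(1-\gamma t)+O(t^2)$. Population centring removes
functions of one argument and multiplies $L^4$ norms by at most $4$. Hence
\[
\bigl\|\bar k(X_1,X_2)-\gamma e^{-\gamma}\langle X_1,X_2\rangle/p\bigr\|_4=O(1/p).
\]
As $p\to\infty$, it follows that $\sigma^2\sim\gamma^2e^{-2\gamma}/p$ and that
the kurtosis tends to $3$. Also $\E\bar k(X,X)=1-\E k(X_1,X_2)\to1-e^{-\gamma}$
and $0\le\bar k(x,x)\le2$. So $q/r$ is bounded and
$r\sim p(e^\gamma-1)^2/\gamma^2$.

For two independent vectors of this kind, Corollary~\ref{cor:dim} applies with
\begin{equation}
b\sim\Bigl(\frac{e^\gamma-1}{\gamma}\Bigr)^2\frac{p}{n\sqrt{\log n}}.
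\label{eq:bgauss}
\end{equation}
Thus $\mHSIC$ is asymptotically standard normal exactly when
$p=o(n\sqrt{\log n})$, and its type-I error tends to one when
$p/(n\sqrt{\log n})\to\infty$. The error of Algorithm~\ref{alg} is
$O(\log\log n/\log n)$ uniformly in $p$.

We ran no new simulations. For $\gamma=1$ and $p=500$, the limiting rejection
rate $1-\Phi(z_{0.95}-b)$ with \eqref{eq:bgauss} is $0.32$ at $n=500$ and
$0.053$ at $n=16{,}000$. \citet{laumann2026} observe $0.36$ and $0.07$. This
comparison is only indicative, since $\gamma$ depends on a bandwidth
convention that they do not state. Their low rejection rates at $p=1$ agree
with the sign of the correction in Corollary~\ref{cor:rate}.

\section{Discussion}

Three effects govern the null law of the martingale HSIC. Self-normalisation
makes the test conservative by an amount of order $\kappa/\sqrt{\log n}$.
Empirical centring shifts it by $b$, and a sample split does not reduce this
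shift. Heavy tails limit the number of variables. Algorithm~\ref{alg}
corrects the first two effects.

We have not optimised the constants, so the bounds identify rates and do
not certify the level at practical sample sizes. We do not know whether
the factor $\log\log n$ in \eqref{eq:fixed} is needed. The entropy threshold
is shown to be optimal by one example, and we do not prove failure above it
for every kernel. Finally, we claim no consistency for $d\ge3$. There
$\E W_1=0$ as soon as one variable is independent of the rest, however the
others depend on each other.

\appendix

\section{Proof of the Edgeworth expansion}
\label{app:main}

We prove a statement that allows an arbitrary small perturbation of $(M,Q)$.

\begin{proposition}
\label{prop}
Let $\beta<\infty$, $b\in\R$ and $\delta\ge0$. Let $\hat M$ and $\hat Q\ge0$ be any
random variables such that
\begin{equation}
\PP\bigl(|\hat M-M-b\sqrt L|+|\hat Q^{1/2}-Q^{1/2}|>\delta\sqrt L\bigr)\le\delta,
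\label{eq:close}
\end{equation}
and let $\eta_n=\hat M/\hat Q^{1/2}$ on $\{\hat Q>0\}$. Then
\[
\sup_x|\PP(\eta_n\le x)-G_b(x)|\le C(1+b^2)\eps,\qquad
\eps:=\frac{\log(\beta L)}L+\delta .
\]
\end{proposition}

Theorem~\ref{thm:main} follows. It is trivial when $\varrho+d/n>c$. Otherwise
Lemma~\ref{lem:centre} and Chebyshev's inequality give \eqref{eq:close} with
$\delta=C(\varrho+d/n)^{1/3}$.

The proof uses only that the $W_i$ are i.i.d., centred and square-integrable,
with $\beta=\E h_{12}^4$ and $\kappa=\tr\Sigma^3$ under the normalisation
$\tr\Sigma^2=1$. It therefore also covers the martingale MMD, where $W_i$ is
proportional to $k(X_i,\cdot)-k(Y_i,\cdot)$ and $b=\delta=0$. For kernels of
finite trace, this relaxes the kurtosis condition of \citet{chatterjee2025}
from $o(\log^2n)$ to $n^{o(1)}$.

\paragraph{Step 1: Reductions.}
Put $\eps_b=(1+b^2)\eps$. Since $|G_b|\le C(1+\eps_b)$, we may assume that
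$\eps_b$ is below a small absolute constant. Then $L$ is large, and
\[
m=\lceil(\beta L)^8\rceil\quad\text{satisfies}\quad m\le\sqrt n,\qquad
\log m\le C\eps L .
\]
Write $y=x-b$. For $|y|\ge2\sqrt{\log L}$, $G_b(x)$ is within $C\eps_b$ of
$\one\{y>0\}$. By monotonicity of distribution functions, it suffices to
treat a fixed $x$ with $|y|\le2\sqrt{\log L}$. Then $\theta=x/\sqrt L$
satisfies $\theta^2\le C\eps_b\le1$.

\paragraph{Step 2: Decomposition of the denominator.}
Let $S_i=\sum_{j\le i}W_j$ and $w_j=\sum_{i=j+1}^ni^{-2}$. Comparison with an
integral gives
\begin{equation}
0\le1/j-w_j\le j^{-2}+n^{-1}.
\label{eq:w}
\end{equation}
We have $\xi_i=\langle W_i,S_{i-1}\rangle/i$ and
$\E[\xi_i^2\mid\F_{i-1}]=i^{-2}\langle S_{i-1},\Sigma S_{i-1}\rangle$. For $i>m$,
\[
\langle S_{i-1},\Sigma S_{i-1}\rangle=\langle S_m,\Sigma S_m\rangle
+\sum_{m<j<i}\bigl\{\langle W_j,\Sigma W_j\rangle+2\langle W_j,\Sigma S_{j-1}\rangle\bigr\}.
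\]
Summing over $i$ gives $Q=L+2N+R+R'$, where
\begin{align*}
N&=\sum_{i>m}w_i\langle W_i,\Sigma S_{i-1}\rangle,\qquad
R=\sum_{i\le m}\xi_i^2+w_m\langle S_m,\Sigma S_m\rangle+\sum_{i>m}w_i-L,\\
R'&=\sum_{i>m}\bigl\{\xi_i^2-\E[\xi_i^2\mid\F_{i-1}]
+w_i(\langle W_i,\Sigma W_i\rangle-1)\bigr\}.
\end{align*}
The term $R$ is $\F_m$-measurable, and $\E|R|\le C\log m$ by \eqref{eq:w}.
Since $\langle W_1,\Sigma W_1\rangle=\E[h_{12}^2\mid W_1]$, we have
$\E\langle W_1,\Sigma W_1\rangle^2\le\beta$.

We will use the following bound. If the $Y_j$ are independent and centred
conditionally on some $\sigma$-field, then expanding the fourth power gives
\begin{equation}
\E\Bigl(\sum_jY_j\Bigr)^4\le3\Bigl(\sum_j\|Y_j\|_4^2\Bigr)^2 .
\label{eq:four}
\end{equation}
Conditioning on $W_i$, we obtain $\E\xi_i^4\le3\beta/i^2$. As $R'$ is a sum of
martingale differences, $\E R'^2\le C\beta/m\le C/L$.

\paragraph{Step 3: Gaussian replacement.}
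Let $B_i=\alpha_iI+\alpha_i'\Sigma$, with deterministic
$|\alpha_i|,|\alpha_i'|\le1/i$, and consider
\begin{equation}
F=L^{-1/2}\sum_{i>m}\langle W_i,B_iS_{i-1}\rangle .
\label{eq:F}
\end{equation}
Define $F^\circ$ by replacing each $W_i$, $i>m$, by an independent
$\Gamma_i\sim\mathcal N(0,\Sigma)$. We claim that there is an $\F_m$-measurable
$\Delta$ with $\E\Delta\le CL^{-4}$ such that
\begin{equation}
\bigl|\E[f(F)-f(F^\circ)\mid\F_m]\bigr|\le\|f'''\|_\infty\,\Delta
\label{eq:lind}
\end{equation}
for all bounded $f$ with three bounded derivatives.

Replace the vectors one at a time. At step $i>m$, let $V_j=W_j$ for $j<i$ and
$V_j=\Gamma_j$ for $j>i$, and let $V_i$ be either $W_i$ or $\Gamma_i$. The form
is affine in $V_i$, with linear part $L^{-1/2}\langle V_i,T_i\rangle$, where
$T_i=\sum_{j\ne i}B_{i\vee j}V_j$. The two choices of $V_i$ have the same mean
and covariance. Taylor's formula therefore gives \eqref{eq:lind} with
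\[
\Delta=\sum_{i>m}\E\bigl[|\langle W_i,T_i\rangle|^3+|\langle\Gamma_i,T_i\rangle|^3\bigm|\F_m\bigr].
\]
Now $\E\langle W_1,W_2\rangle^4=\beta$, and
$\E\langle W_1,\Sigma W_2\rangle^4\le(\E\langle W_1,\Sigma W_1\rangle^2)^2\le\beta^2$.
Making one argument Gaussian multiplies these bounds by at most $3$, since
$\E\langle a,\Gamma_i\rangle^4=3(\E\langle a,W_i\rangle^2)^2\le3\E\langle a,W_i\rangle^4$
for each fixed $a$. Apply \eqref{eq:four} conditionally on $V_i$, and use
$\sum_{j\ne i}(i\vee j)^{-2}\le2/i$. This gives
$\E\langle V_i,T_i\rangle^4\le C\beta^2/i^2$. Hence
$\E\Delta\le C\beta^{3/2}m^{-1/2}\le CL^{-4}$, as claimed.

\paragraph{Step 4: Structure of the Gaussian form.}
Write $F^\circ=F_1+F_2$, where
\[
F_1=L^{-1/2}\sum_{i>m}\langle\Gamma_i,B_iS_m\rangle,\qquad
F_2=L^{-1/2}\sum_{m<j<i}\langle\Gamma_i,B_i\Gamma_j\rangle .
\]
Since $\|B_i\|\le2/i$, we have $\E F_1^2\le4/L$ and $v:=\E F_2^2\le4$. In an
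eigenbasis of $\Sigma$, $F_2$ is a sum of independent quadratic forms in
standard normal variables. Each has a symmetric matrix with zero diagonal
and entries bounded by $L^{-1/2}/(i\vee j)$. As
$\sum_jj^{-1/2}/(i\vee j)\le4i^{-1/2}$, Schur's test bounds the norm of each
matrix by $4/\sqrt L$. After diagonalising,
\[
F_2=\sum_\nu\tau_\nu(\zeta_\nu^2-1),\qquad F_1=\sum_\nu\ell_\nu\zeta_\nu .
\]
Here the $\zeta_\nu$ are i.i.d.\ standard normal and independent of $\F_m$.
The $\tau_\nu$ are deterministic, with $|\tau_\nu|\le4/\sqrt L$ and
$2\sum\tau_\nu^2=v$. The $\ell_\nu$ are $\F_m$-measurable, with
$\E\|\ell\|^2\le4/L$.

The inequality $\log\E e^{s(\zeta^2-1)}\le2s^2$ for $|s|\le1/4$ gives
$\E e^{sF_2}\le e^{4s^2}$ for $|s|\le\sqrt L/16$. Taking $s=\pm\sqrt{\log L}$,
we get $\PP(|F^\circ|>5\sqrt{\log L}+1)\le6/L$. Now choose $B_i=w_i\Sigma$ and
apply \eqref{eq:lind} to a smooth cutoff of unit width. This shows that
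\begin{equation}
\PP\bigl(|N|>7\sqrt{L\log L}\bigr)\le C/L .
\label{eq:N}
\end{equation}

\paragraph{Step 5: Conditional expansion.}
From now on $B_i=i^{-1}I-\theta w_i\Sigma$. By \eqref{eq:w},
\[
v=\frac1L\sum_{i>m}(i-1-m)
\Bigl(\frac1{i^2}-\frac{2\theta\kappa w_i}{i}+\theta^2w_i^2\tr\Sigma^4\Bigr)
=1-2\theta\kappa+O(\eps_b).
\]
In particular $v\in[1/2,2]$. Only triangles of indices contribute to
$\chi:=\E F_2^3=8\sum\tau_\nu^3$. Moreover
$\tr(B_i^2B_j\Sigma^3)=(\kappa+O(|\theta|))/(i^2j)$, and
\[
\sum_{m<j<i}\frac{j-1-m}{i^2j}=\sum_{j>m}w_j\Bigl(1-\frac{m+1}j\Bigr)=L+O(\log m).
\]
Using $|\theta|/\sqrt L\le\theta^2+1/L$, we obtain
\[
\chi=\frac6{L^{3/2}}\sum_{m<j'<j<i}\tr(B_i^2B_j\Sigma^3)
=\frac{6\kappa}{\sqrt L}+O(\eps_b),\qquad |\chi|\le\frac C{\sqrt L}.
\]

Given $\F_m$, the characteristic function of $F^\circ$ is
\[
\psi(t)\exp\Bigl(-\frac{t^2}2\sum_\nu\frac{\ell_\nu^2}{1-2\ii t\tau_\nu}\Bigr),
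\qquad \psi(t)=\prod_\nu\frac{e^{-\ii t\tau_\nu}}{(1-2\ii t\tau_\nu)^{1/2}} .
\]
The exponent has non-positive real part, so this function differs from
$\psi(t)$ by at most $t^2\|\ell\|^2|\psi(t)|/2$. By concavity of the logarithm
and $\tau_\nu^2\le16/L$, for large $L$,
\[
|\psi(t)|=\prod_\nu(1+4t^2\tau_\nu^2)^{-1/4}
\le(1+64t^2/L)^{-L/256}\le(1+t^2/16)^{-4}.
\]
For $|t|\le L^{1/6}$ we have $\log\psi(t)=-vt^2/2+\chi(\ii t)^3/6+O(t^4/L)$.
On this range, therefore,
\[
|\psi(t)-\psi_0(t)|\le CL^{-1}(t^4+t^6)e^{-t^2/4},\qquad
\psi_0(t):=e^{-vt^2/2}\{1+\chi(\ii t)^3/6\}.
\]
The integral of $(|\psi|+|\psi_0|)/|t|$ over $|t|>L^{1/6}$ is $O(1/L)$. The
function $\psi_0$ is the Fourier--Stieltjes transform of
\[
\Phi(z/\sqrt v)-\frac{\chi}{6v^{3/2}}(z^2/v-1)\varphi(z/\sqrt v).
\]
By the estimates of $v$ and $\chi$, this is uniformly within $C\eps_b$ of
\[
\Psi(z):=\Phi(z)+\kappa L^{-1/2}(1+xz-z^2)\varphi(z).
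\]
Esseen's smoothing inequality \citep[\S XVI.3]{feller1971}, with the cutoff
sent to infinity, bounds the uniform distance between two such functions by
$\pi^{-1}\int|\psi_1-\psi_2|/|t|\,dt$, where $\psi_1,\psi_2$ are their
transforms. Hence
\[
\sup_z|\PP(F^\circ\le z\mid\F_m)-\Psi(z)|\le C(\eps_b+\|\ell\|^2).
\]
As $|\theta|\le1$, we have $|\Psi'(z)|+|\Psi''(z)|\le Ce^{-z^2/4}$. Apply
\eqref{eq:lind} to smooth cutoffs of width $1/L$, for which
$\|f'''\|_\infty\le CL^3$, and take expectations. This gives
\begin{equation}
\E\sup_z\bigl|\PP(F\le z\mid\F_m)-\Psi(z)\bigr|\le C\eps_b .
\label{eq:cond}
\end{equation}

\paragraph{Step 6: Removing the conditioning.}
For $q\ge0$ and $|s|\le1/2$,
\[
|\sqrt q-1-s|\le2|q-(1+s)^2|\le2|q-1-2s|+2s^2 .
\]
Take $q=Q/L$ and $s=N/L$. By \eqref{eq:close}, \eqref{eq:N} and Step~2,
outside an event of probability $C\eps$ we have $|N|\le L/2$ and
\[
\bigl|(\hat Q/L)^{1/2}-1-N/L\bigr|+\bigl|(\hat M-M)/\sqrt L-b\bigr|
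\le\Xi:=2|R|/L+C\eps .
\]
Let $u=L^{-1/2}\sum_{i\le m}\xi_i$. Both $u$ and $\Xi$ are $\F_m$-measurable,
with $\E u=0$ and $\E u^2+\E\Xi\le C\eps$. Thus the event
$\Omega_0=\{|u|\le1,\ \Xi\le1/4\}$ has probability at least $1-C\eps$. On the
intersection of these good events, $\hat Q>0$ and
\[
\bigl|(\hat M-x\hat Q^{1/2})/\sqrt L-(F+u-y)\bigr|\le(1+|x|)\Xi .
\]
By \eqref{eq:cond}, up to an error $C\eps_b$, the probability
$\PP(\eta_n\le x)$ is bounded below and above by
\begin{equation}
\E\bigl[\one_{\Omega_0}\Psi\bigl(y-u\mp(1+|x|)\Xi\bigr)\bigr].
\label{eq:sandwich}
\end{equation}
On $\Omega_0$, any $z$ within $(1+|x|)\Xi$ of $y-u$ satisfies
$|x|\le|z|+|b|+1+(1+|x|)/4$. For such $z$, the decay of $\Psi'$ gives
$(1+|x|)|\Psi'(z)|\le C(1+|b|)$. By the mean value theorem, both quantities in
\eqref{eq:sandwich} equal $\E\Psi(y-u)+O(\eps_b)$. Since $\E u=0$, we have
$|\E\Psi(y-u)-\Psi(y)|\le C\E u^2\le C\eps$. Finally $\Psi(y)=G_b(x)$, because
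$xy-y^2=by$. This proves Proposition~\ref{prop}. \qed

\section{Proof of the entropy threshold}
\label{app:entropy}

For a symmetric kernel $f$ let $g_f(z)=\E f(z,Z_1)^2$. Let $\tilde\PP$ be the
law of $(Z_1,Z_2)$ reweighted by the density $h_{12}^2$.

\begin{lemma}
\label{lem:window}
Let $h$ depend on $n$. Suppose that, for some $\vartheta\in[0,1)$ and every
$\delta>0$,
\begin{equation}
\tilde\PP\bigl(n^{\vartheta-\delta}<|h_{12}|\le n^{\vartheta+\delta},\
g_h(Z_1)\le n^{\vartheta+\delta}\bigr)\to1 .
\label{eq:window}
\end{equation}
Then $M/\sqrt L\xrightarrow{d}\mathcal N(0,1-\vartheta)$, and
$Q/L\to1-\vartheta$ in probability.
\end{lemma}

Steps 1 and 2 prove the lemma, and Steps 3 and 4 prove
Theorem~\ref{thm:entropy}. Write
\[
f^\flat(z,z')=f(z,z')-\E f(z,Z_1)-\E f(Z_1,z')+\E f(Z_1,Z_2).
\]
This linear map produces a degenerate kernel and fixes $h$. It is a
contraction in $L^2$ and has norm at most $4$ in $L^1$ and in $L^\infty$. For a
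degenerate $f$ and a set $J$ of rows,
\begin{equation}
\E\Bigl(\sum_{i\in J}\xi_i(f)\Bigr)^2=\E\sum_{i\in J}\xi_i(f)^2
\le\|f\|_2^2\sum_{i\in J}\frac1i .
\label{eq:rows}
\end{equation}
Fix $0<\delta<(1-\vartheta)/2$ and put $m=\lceil n^{\vartheta+2\delta}\rceil$.

\paragraph{Step 1: Early rows.}
Write $h=f_1^\flat+f_2^\flat$, where $f_1=h\one\{|h|\le n^{\vartheta-\delta}\}$
and $f_2=h-f_1$. Then $\|f_1\|_2\to0$ by \eqref{eq:window}, and
$\|f_2\|_1\le n^{\delta-\vartheta}$. Hence
\[
\E\sum_{i\le n^{\vartheta-2\delta}}|\xi_i(f_2^\flat)|\le4n^{-\delta}.
\]
Together with \eqref{eq:rows} for $f_1^\flat$, this shows that the rows
$i\le n^{\vartheta-2\delta}$ contribute $o_P(\sqrt L)$ to $M$ and $o_P(L)$ to
$Q$. For the remaining rows $i\le m$ and $f=h$, the right side of
\eqref{eq:rows} is at most $4\delta L+O(1)$.

\paragraph{Step 2: Late rows.}
Let $T=n^{\vartheta+\delta}$, and set
\[
f_0(z,z')=h(z,z')\one\{\max(|h(z,z')|,g_h(z),g_h(z'))\le T\},\qquad f=f_0^\flat .
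\]
By \eqref{eq:window} and symmetry, $\|h-f\|_2\to0$. By \eqref{eq:rows}, we may
therefore replace $h$ by $f$ in the rows $i>m$. We have $\|f\|_2\le1$,
$|f|\le4T$ and $g_f\le(\sqrt T+1)^2\le4T$. Thus
\[
\sum_{i>m}\E\xi_i(f)^4
\le\sum_{i>m}\Bigl(\frac{\E f^4}{i^3}+\frac{3\E g_f^2}{i^2}\Bigr)
\le C\Bigl(\frac{T^2}{m^2}+\frac Tm\Bigr)\to0 .
\]
With $w_j$ as in \eqref{eq:w}, the sum of the conditional variances is
\[
V=\sum_{j,j'}w_{j\vee j'\vee m}\,f^{(2)}(Z_j,Z_{j'}),\qquad
f^{(2)}(z,z')=\E f(z,Z_1)f(z',Z_1).
\]
The kernel $f^{(2)}$ is degenerate, has diagonal $g_f$, and satisfies
$\|f^{(2)}\|_2\le1$. The terms with $j\le j'$ are uncorrelated, so
$\Var V\le C(T/m+L)$. Also $\E V/L\to1-\vartheta-2\delta$. Hence $V/L$ converges
in probability to $1-\vartheta-2\delta$. By the fourth-moment bound, so does
$L^{-1}\sum_{i>m}\xi_i(f)^2$.

The sum of a martingale difference array is asymptotically normal if its
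conditional variances sum to a constant in the limit and its fourth moments
sum to $o(1)$ \citep[Corollary~3.1]{hall1980}. Therefore
$L^{-1/2}\sum_{i>m}\xi_i(f)\xrightarrow{d}\mathcal N(0,1-\vartheta-2\delta)$.
Combine this with Step~1 and let $\delta\to0$ to obtain the lemma.

\paragraph{Step 3: Product kernels.}
Pass to a subsequence along which $\sum_l\mathcal I_l/(2L)\to\vartheta<1$.
Under $\tilde\PP$, the pairs $(X_1^l,X_2^l)$ are independent with densities
$f_l$. Both marginals of $f_l$ have the same density $g_l$, and
\[
\log|h_{12}|=\tfrac12\sum_l\log f_l,\qquad \log g_h(Z_1)=\sum_l\log g_l(X_1^l).
\]
Under $\tilde\PP$, the first expression has mean $\frac12\sum_l\mathcal I_l$.
The second has mean $\sum_l\E g_l\log g_l\le\frac12\sum_l\mathcal I_l$, because
$\mathcal I_l-2\E g_l\log g_l$ is the relative entropy of $f_l$ with respect to
$g_l\otimes g_l$. Both variances are $O(d)=o(L^2)$, since
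$s\log^2s\le C(1+s^2)$ and $\E g_l^2\le\E f_l^2=\beta_l$. Chebyshev's
inequality gives \eqref{eq:window}.

The hypotheses also give $L(\varrho+d/n)\to0$ and $b\sqrt L\to0$. By
Lemma~\ref{lem:centre},
\begin{equation}
\hat M-M\to0,\qquad \hat Q^{1/2}-Q^{1/2}\to0\qquad\text{in probability}.
\label{eq:negl}
\end{equation}
Lemma~\ref{lem:window} and Slutsky's theorem give
$\eta_n\xrightarrow{d}\mathcal N(0,1)$ along the subsequence. Every
subsequence has a further subsequence of this kind, so the whole sequence
converges.

\paragraph{Step 4: Optimality of the constant.}
Let each $X^l$ take the values $-1,0,1$ with probabilities
$\frac14,\frac12,\frac14$. Let $k_l(x,x')=2xx'$ and $n=2^d$. Then $\sigma_l=1$,
$q_l=2$ and $\mathcal I_l=\log4$, so $\sum_l\mathcal I_l=2\log n$. Here
$h_{ij}=n\prod_lX_i^lX_j^l$. The number of observations with no zero
coordinate is binomial with parameters $n$ and $1/n$. It equals $2$ with
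probability tending to $1/(2e)$. On that event exactly one $\xi_i$ is
non-zero, and $|M|=Q^{1/2}=n/i\ge1$. Since \eqref{eq:negl} still holds, for
every $s>0$,
\[
\liminf\PP\bigl(\bigl||\eta_n|-1\bigr|<s\bigr)\ge1/(2e).
\]
This excludes convergence to $\mathcal N(0,1)$. \qed

\section{Proof for first moments and data-dependent kernels}
\label{app:weak}

We prove Theorem~\ref{thm:weak}. Constants may now depend on $d$, the law and
the $k_l$. Let $A^l$ be the centred matrix built from $\hat k_l$. Let
$\tilde A^l$ be the U-centred matrix built from $k_l$, and let
$\tilde M,\tilde Q$ be the corresponding sums. Write $\mathcal G$ for the
$\sigma$-field generated by the unordered marginal samples. The variable
\[
\tau=\omega_n+\max_l\frac1n\sum_i\bar k_l(X_i^l,X_i^l)
\]
is $\mathcal G$-measurable and is $O_P(1)$ by Assumption~\ref{ass}.

\paragraph{Step 1: Matrix bounds.}
The matrix $J=HK_lH$ is positive semi-definite, so its Frobenius norm
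satisfies $\|J\|_F\le\tr J\le C\tau n$. Its U-centring is $\tilde A^l$, and its
rows sum to zero. Hence, for $i\ne j$,
\[
\tilde A^l_{ij}-J_{ij}=\frac{J_{ii}+J_{jj}}{n-2}-\frac{\tr J}{(n-1)(n-2)} .
\]
This difference has off-diagonal Frobenius norm at most $C\tau\sqrt n$.
Replacing $k_l$ by $\hat k_l$ changes a centred matrix by at most $Cn\omega_n$,
both in Frobenius norm and in trace. Therefore $A^l$ and $\tilde A^l$ have
Frobenius norm and absolute trace at most $C\tau n$. Their difference has
off-diagonal Frobenius norm at most $Cn(\omega_n+\tau n^{-1/2})$.

\paragraph{Step 2: Permutation moments.}
Given $\mathcal G$, the $d$ marginal samples appear in independent uniformly
random orders. For $A,A'\in\{A^l,\tilde A^l\}$, let
$m_o=\E[A_eA'_{e'}\mid\mathcal G]$, where $o=|e\cap e'|$. Both matrices have
zero row sums. Writing $(n)_j$ for the falling factorial, we get
\begin{align*}
(n)_2m_2&=\sum_{i\ne j}A_{ij}A'_{ij},\\
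(n)_2m_2+(n)_3m_1&=\sum_iA_{ii}A'_{ii},\\
2(n)_2m_2+4(n)_3m_1+(n)_4m_0&=\tr A\,\tr A'.
\end{align*}
Each right side is at most $C\tau^2n^2$ in modulus, so
$|m_o|\le C\tau^2n^{o-2}$.

Let $D$ be the difference of the entrywise products $\prod_lA^l$ and
$\prod_l\tilde A^l$. By conditional independence over $l$, its conditional
moments satisfy $|c_1|\le C\tau^{2d}n^{-2}$ and $|c_0|\le C\tau^{2d}n^{-4}$.
Telescoping the product and using Step~1 gives
$c_2\le C(1+\tau)^{2d}(\omega_n^2+1/n)$. Applying \eqref{eq:exch}
conditionally on $\mathcal G$ yields
\begin{equation}
\E\bigl[(\hat M-\tilde M)^2+(\hat Q^{1/2}-\tilde Q^{1/2})^2\bigm|\mathcal G\bigr]
\le C(1+\tau)^{2d}L\,(\omega_n^2+1/n).
\label{eq:compare}
\end{equation}

\paragraph{Step 3: Conclusion.}
In part (a), the right side of \eqref{eq:compare} is $o_P(L)$.
Lemma~\ref{lem:centre} for U-centring then gives $\hat M-M=o_P(\sqrt L)$ and
$\hat Q^{1/2}-Q^{1/2}=o_P(\sqrt L)$. The kernel $h$ is fixed, and
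$0<|h_{12}|<\infty$ and $g_h(Z_1)<\infty$ hold $\tilde\PP$-almost surely. So
\eqref{eq:window} holds with $\vartheta=0$, and Lemma~\ref{lem:window} proves
part (a).

In part (b), $\tau\le C$ on the event $\{\omega_n\le L^{-2}\}$. Chebyshev's
inequality, \eqref{eq:compare} and Lemma~\ref{lem:centre} give
\eqref{eq:close} with $b=0$ and $\delta=C/L$. Proposition~\ref{prop} then gives
\eqref{eq:fixed}. \qed

\end{document}
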